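# ADAM DISCOUNTS RARE LABELS: A LIMIT LAW FOR LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what Adam, with stepsizes $\alpha/\sqrt t$, learns in unregularized logistic regression with i.i.d. data, binary features and rare positive labels. We let $\beta_2\to1$, with label probabilities proportional to $1-\sqrt{\beta_2}$, a fixed full-rank feature distribution with an intercept, a fixed batch size, and $0<\epsilon=o(\sqrt{1-\beta_2})$. For fixed $\beta_1$, Adam takes the expected number of positive examples carrying each feature in $1/(1-\beta_2)$ steps, *subtracts one half*, and truncates at zero. If these discounted counts are realizable, its predictions almost surely end up within $o(1-\beta_2)$ of the maximum-entropy model that realizes them. Otherwise the parameters diverge and the regret is $\Theta(T^{3/2})$. Divergence already occurs in a well-specified model with three parameters. For a single logit and batch size one we also give non-asymptotic bounds: with the default hyper-parameters, an event of probability $10^{-4}$ receives limiting probability at most $10^{-8}$. Finally, we extend the law to AdaMax and to a unigram softmax model.

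## 1 INTRODUCTION

Kingma & Ba (2015) designed Adam to handle sparse gradients as AdaGrad does, while forgetting old gradients as RMSProp does. They supported it with an $O(\sqrt T)$ regret bound and with experiments on logistic regression, including a bag-of-words model. The regret bound is false in general (Reddi et al., 2018). One might still hope to recover it for the model class of those experiments, where the losses are smooth, the gradients are bounded and the data are i.i.d.

We show that this is impossible, and compute what Adam does in its place. When positive labels are rare, the gradient is a small background interrupted by occasional spikes. A spike enlarges the denominator by which it is itself divided, so positive examples count for too little. Kar (2026) studied this effect for rare tokens and solved it for RMSProp with periodic arrivals. We treat random arrivals, momentum and overlapping features, and we follow the stochastic iterates from an arbitrary starting point.

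Our main result concerns the limit in which $\beta_2\to1$ and the label rate shrinks in proportion to $1-\beta_2$. For fixed $\beta_1$ and negligible $\epsilon$, Adam then fits each feature as if its rate $p$ of positive examples per step were

$$\Big(p-\frac{1-\beta_2}{2}\Big)_+ .$$

This holds even when the correction is as large as $p$ itself. Below a sharp threshold a feature's positive examples are therefore erased to leading order. Moreover, the discounted rates of different features can be inconsistent with one another, and Adam then diverges.

Section 2 fixes the setting and section 3 derives the discount. Section 4 states the theorems, which are proved in the appendix. Sections 6 and 7 give examples and extensions.

## 2 ALGORITHM AND MODEL

---

**Algorithm 1:** Adam (Kingma & Ba, 2015), with $\alpha_t=\alpha/\sqrt t$ and $\epsilon>0$. Vector operations act coordinatewise.

Start from any $\theta_0$ and $m_0=v_0=0$. For $t=1,2,\dots$:

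1. $g_t\leftarrow\nabla f_t(\theta_{t-1})$
2. $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$
3. $\widehat m_t\leftarrow m_t/(1-\beta_1^t)$ and $\widehat v_t\leftarrow v_t/(1-\beta_2^t)$
4. $\theta_t\leftarrow\theta_{t-1}-\alpha_tU_t$, where $U_t=\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$

---

Let $b$ be the batch size, and write

$$\rho=\sqrt{\beta_2},\qquad \lambda=1-\rho,\qquad \ell=\lambda/b .$$

Thus $\lambda\approx(1-\beta_2)/2$ is the rate at which Adam's denominator forgets.

### 2.1 LOGISTIC REGRESSION WITH RARE LABELS

Feature vectors $x$ follow a distribution $\pi$ with support $\mathcal X\subseteq\{0,1\}^d$. We assume that $\mathcal X$ spans $\mathbb R^d$ and that $x_1=1$ on $\mathcal X$. Labels satisfy

$$\Pr(y=1\mid x)=\ell\,a(x)$$

for a fixed function $a:\mathcal X\to(0,\infty)$. The loss $f_t$ is the average of $\ln(1+e^{\theta\cdot x})-y\,\theta\cdot x$ over $b$ fresh independent examples. Put $L=\mathbb Ef_t$ and

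$$R(T)=\sum_{t\le T}f_t(\theta_{t-1})-\inf_\theta\sum_{t\le T}f_t(\theta).$$

With $\sigma$ the logistic function, define

$$\nu_\theta(x)=\sigma(\theta\cdot x)/\ell,\qquad A_j=\mathbb E[x_ja(x)],\qquad M_j(\theta)=\mathbb E[x_j\nu_\theta(x)].$$

Here $A_j$ is the expected number of positive examples with feature $j$ in $1/\lambda$ steps, and $M_j$ is the number that the model predicts. Since $\nabla L=\ell(M-A)$, maximum likelihood solves $M=A$.

We fix $\pi,a,b$ and consider a sequence of hyper-parameters with

$$\lambda\to0,\qquad \frac{1-\beta_1}{\lambda}\to\mu\in(1,\infty],\qquad 0<\epsilon=o(\sqrt\lambda).\tag{1}$$

A fixed $\beta_1\in[0,1)$ gives $\mu=\infty$, and $\beta_1=\beta_2$ gives $\mu=2$. "For small $\lambda$" means for all but finitely many members of the sequence. Hyper-parameters are constant within a run, and the limit $t\to\infty$ is taken first.

## 3 THE DISCOUNT

This section computes the balance point of a limiting model. Lemma 9.2 justifies the passage to that model.

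Consider one coordinate, with true count $A$ and predicted count $M$. Measure time in units of $1/\lambda$. The ages $s_1<s_2<\cdots$ of past spikes form a Poisson process of rate $A$, and Adam's denominator is proportional to

$$N=\Big(\sum_ie^{-2s_i}\Big)^{1/2}.$$

The background lowers the parameter at a rate proportional to $M\,\mathbb E[1/N]$.

Momentum applies a spike after an exponential delay of rate $\mu$. By then, its contribution to the denominator has decayed to $W=e^{-E/\mu}$, where $E$ is standard exponential and independent of $N$. So the spikes raise the parameter at a rate proportional to $A\,\mathbb E[(W^2+N^2)^{-1/2}]$.

Splitting off the most recent spike gives $N=e^{-s_1}\sqrt{1+N'^2}$, with $N'$ a copy of $N$ independent of $s_1$. Therefore

$$\mathbb E[1/N]=\mathbb E[e^{s_1}]\;\mathbb E\big[(1+N^2)^{-1/2}\big],\qquad 
\mathbb E[e^{s_1}]=\begin{cases}A/(A-1),&A>1,\\ \infty,&A\le1.\end{cases}\tag{2}$$

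The balance point is $M=\psi(A)$, where

$$\psi(A)=A\,\frac{\mathbb E[(W^2+N^2)^{-1/2}]}{\mathbb E[1/N]}\quad(A>1),\qquad \psi(A)=0\quad(A\le1).\tag{3}$$

For $\mu=\infty$ we have $W=1$. The expectation in (2) then cancels, leaving

$$\psi(A)=(A-1)_+ .\tag{4}$$

For finite $\mu$, the inequalities $W^2(1+N^2)\le W^2+N^2\le1+N^2$ give

$$(A-1)_+\le\psi(A)\le\frac{\mu}{\mu-1}(A-1)_+ .$$

Within (1), momentum can change the size of the discount, but the threshold stays at $A=1$.

## 4 CONVERGENCE ANALYSIS

Let $\tau_j=\psi(A_j)$ be the discounted counts. The realizable counts form the closed cone

$$\mathcal C=\{\mathbb E[x\,\nu(x)]:\ \nu:\mathcal X\to[0,\infty)\}.$$

If $\tau\in\mathcal C$, let $\nu^*$ be the maximum-entropy model with counts $\tau$. It minimizes $\mathbb E[\nu\ln\nu-\nu]$ subject to $\nu\ge0$ and $\mathbb E[x\nu(x)]=\tau$. The minimizer exists and is unique by compactness and strict convexity.

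**Theorem 4.1.** *Consider the model of section 2.1 under (1).*

*(a) Suppose $\tau\in\mathcal C$, and let $\eta>0$. For small $\lambda$, for every $\alpha>0$ and $\theta_0$, almost surely*

$$\limsup_{t\to\infty}\ \max_{x\in\mathcal X}|\nu_{\theta_t}(x)-\nu^*(x)|\le\eta .$$

*(b) Suppose $\tau\notin\mathcal C$. For small $\lambda$, for every $\alpha>0$ and $\theta_0$, almost surely*

$$\|\theta_t\|_2=\Theta(\sqrt t),\qquad L(\theta_t)=\Theta(\sqrt t),\qquad R(T)=\Theta(T^{3/2}).$$

*The constants in (b) depend on the problem and the hyper-parameters.*

The theorem needs neither a projection nor an assumption of bounded iterates. Combining (a), (4) and $\nabla L=\ell(M-A)$ gives the gradient that remains.

**Corollary 4.2.** *In case (a), with $\beta_1$ fixed, almost surely*

$$\limsup_{t\to\infty}\big|\partial_jL(\theta_t)+\ell\min\{A_j,1\}\big|=o(\ell)\quad\text{for every }j.$$

So in case (a), if every $A_j\ge1$, Adam solves the first-order conditions of $L(\theta)+\ell\sum_j\theta_j$ up to $o(\ell)$.

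The next theorem holds at fixed hyper-parameters, and measures how far a prediction falls below the threshold. We write $\mathrm{kl}$ for the relative entropy of Bernoulli distributions.

**Theorem 4.3.** *Let $d=b=1$, $\Pr(y=1)=p\in(0,\frac12)$, $0\le\beta_1<\rho<1$ and $\epsilon>0$. Put*

$$K=\frac{1-\beta_1}{(1-\beta_1/\rho)\sqrt{1-\beta_2}},\qquad \zeta=\frac{\ln\rho}{\ln(1-p)}.$$

*Then almost surely $\sigma(\theta_t)\to q^*$ and $R(T)/T\to\mathrm{kl}(p,q^*)$, where the constant $q^*$ does not depend on $\alpha$ or $\theta_0$. Moreover:*

*(a) $(p-\lambda)/(1-\lambda)\le q^*<p$.*

*(b) If $5Kp\le1$, then $q^*\le\max\{\epsilon,\ \rho^{-1}\sqrt p\,(5Kp)^{\zeta}\}$.*

*(c) If $\beta_1,\beta_2$ are fixed and $p\to0$ with $\epsilon\le p^\zeta$, then $\mathrm{kl}(p,q^*)=\ln(1/\rho)\ln(1/p)+O(1)$.*

In (c) the average regret tends to infinity, although all gradients lie in $[-1,1]$ and the entropy of the labels tends to zero.

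## 5 RELATED WORK

**Rare tokens:** The closest work is Kar (2026). It identifies the underestimation of rare tokens by adaptive optimizers, and the ratio of $1-\beta_2$ to the arrival rate as the governing parameter. It derives an exact fixed point for RMSProp in a unigram model with periodic arrivals, and finds a larger bias in simulations with random arrivals. To our knowledge, the law (4) for random arrivals, its threshold and the dichotomy of Theorem 4.1 are new.

**Non-convergence:** Reddi et al. (2018) used rare large gradients to defeat Adam on linear losses. Heilman & Mohanty (2026) extended this to all decay rates with uniformly bounded slopes, and Wang & Klabjan (2022) gave strongly convex examples. Zhou et al. (2019) traced the failure to the correlation between numerator and denominator. Zhang et al. (2022) proved convergence to a neighborhood of stationarity when $\beta_2$ is large enough for a given problem. Our results are consistent with theirs, and locate the scale of "large enough" for rare labels.

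**The mean update:** Dereich & Jentzen (2024) related Adam's limits to the zeros of its stationary mean update, the field $H$ of our appendix. Dereich et al. (2025) showed that asymmetric data can displace these zeros in quadratic problems. We evaluate the field explicitly in the regime (1) and find a global Lyapunov function for it.

**Classical ingredients:** Subtracting a constant from counts is known as absolute discounting (Ney et al., 1994). Goodman (2004) obtained discounted maximum-entropy constraints from an exponential prior. The variable $N^2$ has a generalized Dickman law, whose splitting identity is classical (Vervaat, 1979). We also use standard ideas from stochastic approximation (Kushner & Yin, 2003) and entropy projection (Csiszár, 1975), and prove the versions we need.

## 6 EXAMPLES

These examples follow from the theorems and involve no simulation. The first two take $\beta_1$ fixed.

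### 6.1 EXAMPLE: ONE WORD

Let $\mathcal X=\{(1,0),(1,1)\}$, where the second feature records a word of frequency $w$. Then $\tau_1\ge\tau_2\ge0$, so $\tau\in\mathcal C$ and

$$\nu^*(1,1)=\big(a(1,1)-1/w\big)_+ .$$

Suppose documents containing the word are positive with probability $P$. Up to $o(1-\beta_2)$, Adam assigns them probability $\big(P-\frac{1-\beta_2}{2bw}\big)_+$.

### 6.2 EXAMPLE: TWO WORDS AND DIVERGENCE

Let $x$ be uniform on $\{(1,1,0),(1,0,1),(1,1,1)\}$, and let $a\equiv4/3$. The labels are independent of the features, the model is well specified, and $L$ has a unique minimizer.

Here $A=(\frac43,\frac89,\frac89)$, so $\tau=(\frac13,0,0)$. Every $z\in\mathcal C$ satisfies $z_1\le z_2+z_3$, and $\tau$ does not. The intercept asks for some positive examples, while both words ask for none. By Theorem 4.1(b), for small $\lambda$ the loss tends to infinity from every starting point, including the minimizer.

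### 6.3 EXAMPLE: DEFAULT HYPER-PARAMETERS

Take $\beta_1=0.9$, $\beta_2=0.999$, $\epsilon=10^{-8}$ and $p=10^{-4}$ in Theorem 4.3. Then $K<32$ and $\zeta>5$, so the second term in (b) is below $2\cdot10^{-11}$. Hence $q^*\le10^{-8}$.

## 7 EXTENSIONS

### 7.1 ADAMAX

For $r\in(1,\infty]$ and a decay rate $\rho=1-\lambda$, replace $\sqrt{v_t}$ by

$$u_t=\omega\,\big\|(\rho^kg_{t-k})_{0\le k<t}\big\|_r,\qquad \omega=(1-\rho^r)^{1/r},$$

with or without bias correction. For $r=\infty$ take $\omega=1$. Adam is the case $r=2$. AdaMax, with $\epsilon$ added to its denominator, is the case $r=\infty$, $\rho=\beta_2$.

Write $u\oplus u'=\|(u,u')\|_r$. Redefine $N=\|(e^{-s_i})_i\|_r$, and use $1/(W\oplus N)$ in the numerator of (3). Since $N=e^{-s_1}(1\oplus N')$, the derivation of (4) is unchanged.

**Theorem 7.1.** *Theorem 4.1 holds for every fixed $r\in(1,\infty]$, with the last condition in (1) replaced by $0<\epsilon=o(\omega)$.*

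For fixed $\beta_1$, the discount thus depends only on the decay rate of the denominator. At the same $\beta_2$, AdaMax subtracts asymptotically twice as much as Adam.

### 7.2 SOFTMAX

**Theorem 7.2.** *Run Adam under (1) on the cross-entropy of $q=\mathrm{softmax}(\theta)$, with i.i.d. labels, a fixed batch size and a fixed number of classes. Suppose each class $i$ is either rare, with $p_i=\ell A_i$ for a fixed $A_i>0$, or frequent, with $p_i$ tending to a positive limit. Suppose at least two classes are frequent. For every $\eta>0$ and small $\lambda$, every rare class almost surely satisfies*

$$\limsup_{t\to\infty}|q_{t,i}/\ell-\psi(A_i)|\le\eta .$$

### 7.3 OTHER RULES WITH BOUNDED STEPS

Underestimation of very rare events cannot be avoided by a rule that keeps both bounded steps and fast recovery from large gradients.

**Proposition 7.3.** *In the problem of Theorem 4.3, consider any rule $\theta_t=\theta_{t-1}-\alpha_tU_t$ with $|U_t|\le B$. Let $\bar q\in(0,1)$. Suppose $U_t\ge u_0>0$ whenever the last $n$ gradients all lie in $[z,2z]$ for some $z\ge\bar q/2$. If $np<u_0/(B+u_0)$, then almost surely $\limsup_t\sigma(\theta_t)\le\bar q$.*

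Suppose a rule forgets geometrically, in the sense that it meets this condition for every $\bar q$ with $n\le C\lambda^{-1}\ln(2/\bar q)$. Its limiting prediction is then at most

$$2\exp\Big(-\frac{u_0\lambda}{C(B+u_0)\,p}\Big).$$

## 8 CONCLUSION

In the rare-label regime (1) with fixed $\beta_1$, Adam replaces maximum likelihood by absolute discounting. Whether its predictions settle or its loss diverges is decided by a linear feasibility problem. A sublinear regret guarantee is therefore unavailable even for well-specified logistic regression with i.i.d. data. We have not obtained a rate in Theorem 4.1(a), and we have not treated weight decay or a dimension that grows as $\beta_2\to1$.

## 9 APPENDIX

Sections 9.1–9.3 treat any $r\in(1,\infty]$, so they prove Theorems 4.1 and 7.1 together. For a scalar sequence $z=(z_k)_{k\ge0}$, write $\|z\|=\|(\rho^kz_k)_k\|_r$. Let $z^{(k)}$ be $z$ with entry $k$ set to zero. Put $w_k=(1-\beta_1)\beta_1^k$ and

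$$H_j(\theta)=\mathbb E\Big[\frac{\sum_kw_kg_k}{\omega\|g\|+\epsilon}\Big],\qquad h_j=\frac{\omega}{\lambda}H_j .$$

In this formula $g_0,g_1,\dots$ are independent copies of $\partial_jf_1(\theta)$, indexed by lag.

### 9.1 AVERAGING

**Lemma 9.1.** *Fix the hyper-parameters, with $\epsilon>0$. Suppose the losses are i.i.d., with uniformly Lipschitz gradients in $[-1,1]^d$. Let $\Phi$ have a bounded Lipschitz gradient, and let $c>0$.*

*(i) If $\nabla\Phi\cdot H\ge c$ on $\{\Phi\ge\eta\}$, then almost surely $\limsup_t\Phi(\theta_t)\le\eta$.*

*(ii) If $\nabla\Phi\cdot H\ge c$ everywhere, then almost surely $\limsup_t\Phi(\theta_t)/\sqrt t\le-2\alpha c$.*

*Proof.* Set $t_1=1$, $n_k=\lceil t_k^{1/4}\rceil$ and $t_{k+1}=t_k+n_k$. Let $\gamma_k$ be the sum of $\alpha_t$ over the block $t_k<t\le t_{k+1}$. Then $\gamma_k\to0$. Since $\|U_t\|_\infty\le1/\epsilon$, the parameters move by $O(\gamma_k)$ within a block.

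Fix an integer $D$. For $t_k+D\le t\le t_{k+1}$, form $U_t'$ from the last $D$ losses only, evaluating their gradients at $\theta_{t_k}$ and omitting bias correction. The numerator and denominator are 1-Lipschitz in the supremum norm of the gradient history. Dropping the older terms changes them by at most $\beta_1^D$ and $\rho^D$. As $\epsilon>0$,

$$U_t=U_t'+O(\beta_1^D+\rho^D)+o(1).$$

Given the past at time $t_k$, the mean of $U'_t$ is $H(\theta_{t_k})+O(\beta_1^D+\rho^D)$. The $U_t'$ in each residue class modulo $D$ are conditionally independent. By Hoeffding's inequality, any fixed deviation of their block average has probability $e^{-\Omega(n_k)}$. This is summable because $n_k\ge k^{1/4}$.

Apply Borel–Cantelli and let $D\to\infty$. Since $\alpha_t/\alpha_{t_k}\to1$ uniformly on blocks, almost surely

$$\theta_{t_{k+1}}-\theta_{t_k}=-\gamma_k\big(H(\theta_{t_k})+o(1)\big).$$

Taylor's formula then gives

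$$\Phi(\theta_{t_{k+1}})-\Phi(\theta_{t_k})=-\gamma_k\big((\nabla\Phi\cdot H)(\theta_{t_k})+o(1)\big).$$

In (i), every late block that starts in $\{\Phi\ge\eta\}$ lowers $\Phi$ by at least $c\gamma_k/2$. Within any block $\Phi$ changes by $o(1)$, and $\sum\gamma_k=\infty$. This proves (i). For (ii), sum over blocks and use $\sum_{s\le t}\alpha_s\sim2\alpha\sqrt t$. □

The regret analysis of Kingma & Ba lets the momentum coefficient decay geometrically. In that case $\widehat m_t-g_t\to0$ uniformly, so the lemma holds with the field $H$ for $\beta_1=0$. Our conclusions for $\beta_1=0$ therefore cover that schedule too.

### 9.2 THE MEAN UPDATE

A gradient coordinate, multiplied by $b$, has the form $G=S-Y$. Here $S$ is the batch sum of $x_j\sigma(\theta\cdot x)$ and $Y$ is the batch sum of $x_jy$. Dropping the index $j$, we have

$$Y\sim\mathrm{Bin}(b,\ell A),\qquad \mathbb ES=\lambda M,\qquad 0\le S\le\min\{b,\ C_0\lambda M\},\tag{5}$$

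with $C_0=1/\min_x\pi(x)$. With $\epsilon'=b\epsilon/\omega\to0$,

$$h=\frac1\lambda\sum_kw_k\,\mathbb E\frac{G_k}{\|G\|+\epsilon'}.\tag{6}$$

**Lemma 9.2.** *Assume (5), and suppose $M\to\bar M\in[0,\infty]$ along the hyper-parameter sequence. Then $h$ is bounded below for small $\lambda$, and:*

*(i) if $\bar M=\infty$, or if $A\le1$ and $\bar M>0$, then $h\to\infty$;*

*(ii) if $A>1$ and $\bar M<\infty$, then $h\to\mathbb E[1/N]\,(\bar M-\psi(A))$.*

*Consequently $\liminf\,(M-\psi(A))h\ge0$, with strict inequality if $\bar M\ne\psi(A)$.*

*Proof.* Put

$$\Gamma=\sum_kw_k\rho^{-k}=\frac{\rho(1-\beta_1)}{1-\beta_1-\lambda}.$$

By (1), $\Gamma\to\mathbb E[1/W]<\infty$. We have $|G_k|\le\rho^{-k}\|G\|$, and $G_k<0$ requires $Y_k\ge1$, which has probability at most $\lambda A$. So the negative parts in (6) contribute at least $-A\Gamma$. In particular $h$ is bounded below.

*The case $\bar M=\infty$.* We have $\|G\|\le b+\|G^{(k)}\|$, and the right side is independent of $G_k$. Also $\mathbb E(G_k)_+\ge\lambda(M-A)$. Jensen's inequality gives

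$$h\ge\frac{M-A}{b+\epsilon'+\mathbb E\|G\|}-A\Gamma .$$

For finite $r$, the bounds $\mathbb E|G_k|^r\le b^{r-1}\lambda(M+A)$ and $1-\rho^r\ge\lambda$ give $\mathbb E\|G\|\le(b^{r-1}(M+A))^{1/r}$. For $r=\infty$, $\|G\|\le b$. In both cases $h\to\infty$.

*Comparison of denominators.* From now on $\bar M<\infty$, so $S\le C\lambda$ for a constant $C$. Then $\|S\|\le C\lambda^{1-1/r}$. Since $Y_k$ is an integer, $|G_k|\ge(1-C\lambda)Y_k$. Hence, for a deterministic $\delta\to0$,

$$(1-\delta)\|Y\|\le\|G\|+\epsilon'\le\|Y\|+\delta .\tag{7}$$

*The Poisson limit.* On any bounded interval $[0,s]$, the points $\lambda k$ with $Y_k\ge1$ converge to a Poisson process of rate $A$. With probability tending to one, all these $Y_k$ equal 1. On the same interval $\rho^k=e^{-\lambda k}(1+o(1))$. The remaining lags contribute at most $\sum_{k>s/\lambda}\rho^kY_k$ to the norm, and this sum has mean at most $Ae^{-s}$. So $\|Y\|$ converges in law to $N$.

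Suppose $A>1$, and let $J$ be the first lag with $Y_J\ge1$. It is geometric with success probability $\lambda(A+o(1))$. For $1<u<A$,

$$\mathbb E\|Y\|^{-u}\le\mathbb E\rho^{-uJ}\to\frac A{A-u}.$$

So $1/\|Y\|$ is uniformly integrable when $A>1$.

Let $\kappa$ be an independent index with law $(w_k)$. Split $h=h^0+h^1$ according to whether $Y_k=0$ or $Y_k\ge1$ in (6).

*The background term.* We have $\mathbb E[S\mid Y=0]=\lambda(\bar M+o(1))$. Conditioning on the whole sequence $Y$ and using (7),

$$(\bar M+o(1))\,\mathbb E\frac{\mathbf 1\{Y_\kappa=0\}}{\|Y\|+\delta}\ \le\ h^0\ \le\ \frac{\bar M+o(1)}{1-\delta}\,\mathbb E\frac1{\|Y\|}.$$

If $A>1$, it follows that $h^0\to\bar M\,\mathbb E[1/N]$. If $A\le1$ and $\bar M>0$, Fatou's lemma and (2) give $h^0\to\infty$. Since $|h^1|\le A\Gamma$, this completes (i).

*The spike term.* The events $Y_k\ge2$ have probability $O(\lambda^2)$ and contribute $O(\lambda\Gamma)$. The event $Y_k=1$ has probability $\lambda(A+o(1))$. On it, $G_k=-1+O(\lambda)$ and $\|Y\|=\rho^k\oplus\|Y^{(k)}\|$.

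Since $Y^{(\kappa)}=Y$ with probability $1-O(\lambda)$, the pair $(\rho^\kappa,\|Y^{(\kappa)}\|)$ converges in law to the independent pair $(W,N)$. The reciprocal of $\rho^\kappa\oplus\|Y^{(\kappa)}\|$ is at most $\rho^{-\kappa}$. The latter is uniformly integrable, because it converges in law to $1/W$ and its mean $\Gamma$ converges to $\mathbb E[1/W]$. By (7),

$$h^1\to-A\,\mathbb E[1/(W\oplus N)].$$

With (3), this proves (ii).

The final assertion follows from (i) and (ii), except when $A\le1$ and $\bar M=0$. There $M-\psi(A)=M$ is nonnegative and tends to zero, while $h$ is bounded below. □

### 9.3 PROOF OF THEOREMS 4.1 AND 7.1

Lemma 9.2 has the following consequence, for any points $\theta$ chosen along any subsequence of the hyper-parameters:

$$\limsup\ (M(\theta)-\tau)\cdot h(\theta)\le0\quad\Longrightarrow\quad M(\theta)\to\tau .\tag{8}$$

To see this, pass to subsequences on which every $M_j$ converges in $[0,\infty]$, and sum the conclusion of the lemma over $j$.

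*Part (a).* Define

$$\Phi(\theta)=\ell^{-1}\,\mathbb E\,\mathrm{kl}\big(\ell\nu^*(x),\ \sigma(\theta\cdot x)\big).$$

Its gradient is $M-\tau$, which is bounded and Lipschitz for each fixed $\lambda$.

We first show that $M(\theta)\to\tau$ implies $\Phi(\theta)\to0$ as $\lambda\to0$. Because $x_1=1$, the functions $\nu_\theta$ stay bounded. Let $\nu$ be a subsequential limit. It has counts $\tau$.

The functions $\tilde\nu(x)=e^{\theta\cdot x}/\ell=\nu_\theta(x)/(1-\ell\nu_\theta(x))$ also converge to $\nu$, and $\ln\tilde\nu$ is linear in $x$. Since $\nu$ and $\nu^*$ have the same counts, the inequality $u\ln u-u\ge u\ln z-z$ gives

$$\mathbb E[\nu^*\ln\nu^*-\nu^*]\ \ge\ \mathbb E[\nu^*\ln\tilde\nu-\tilde\nu]\ =\ \mathbb E[\nu\ln\tilde\nu-\tilde\nu]\ \to\ \mathbb E[\nu\ln\nu-\nu].$$

Uniqueness of the minimizer forces $\nu=\nu^*$. Thus $\nu_\theta\to\nu^*$, and

$$\Phi(\theta)=\mathbb E\Big[\nu^*\ln\frac{\nu^*}{\nu_\theta}+\frac{1-\ell\nu^*}{\ell}\ln\frac{1-\ell\nu^*}{1-\ell\nu_\theta}\Big]\to0 .$$

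Now fix $\eta'>0$. There is $c>0$ such that, for small $\lambda$, we have $\nabla\Phi\cdot h\ge c$ on all of $\{\Phi\ge\eta'\}$. Otherwise a sequence of points in that set would satisfy the hypothesis of (8), which would force $\Phi\to0$.

Since $H$ is a positive multiple of $h$, Lemma 9.1(i) gives $\limsup_t\Phi(\theta_t)\le\eta'$. Relative entropy dominates squared Hellinger distance, so

$$\Phi(\theta)\ge\mathbb E\big(\sqrt{\nu_\theta}-\sqrt{\nu^*}\big)^2 .$$

Choosing $\eta'$ small enough proves (a).

*Part (b).* Take $\Phi(\theta)=\ell^{-1}\mathbb E\ln(1+e^{\theta\cdot x})-\tau\cdot\theta$. Its gradient is again $M-\tau$. As $M(\theta)$ lies in the closed cone $\mathcal C$, it cannot tend to $\tau$. By (8), there is $c>0$ such that $\nabla\Phi\cdot h\ge c$ on all of $\mathbb R^d$ for small $\lambda$.

Lemma 9.1(ii) and the Lipschitz continuity of $\Phi$ give $\|\theta_t\|_2=\Omega(\sqrt t)$. The bound $\|U_t\|_\infty\le1/\epsilon$ gives $\|\theta_t\|_2=O(\sqrt t)$.

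Both labels have positive probability at every $x$, and $\mathcal X$ spans $\mathbb R^d$. So there are $c',C'>0$ with

$$c'\|\theta\|_2\le L(\theta)\le\ln2+C'\|\theta\|_2 ,$$

and hence $L(\theta_t)=\Theta(\sqrt t)$.

The martingale differences $f_t(\theta_{t-1})-L(\theta_{t-1})$ are $O(\sqrt t)$. By martingale convergence and Kronecker's lemma, their sum is almost surely $o(T^{3/2})$. The comparator's total loss lies in $[0,T\ln2]$. Therefore $R(T)=\Theta(T^{3/2})$. □

### 9.4 PROOF OF THEOREM 4.3

Write $q=\sigma(\theta)$, and let $y_0,y_1,\dots$ be i.i.d. labels indexed by lag. Put

$$P=\sum_kw_ky_k,\qquad Q=(1-\beta_2)\sum_k\beta_2^ky_k,\qquad v=q^2+(1-2q)Q,\qquad \phi=\frac1{\sqrt v+\epsilon}.$$

Then $H=\mathbb E[(q-P)\phi]$. The derivative of $(q-P)\phi$ in $q\in(0,1)$ has the sign of

$$\epsilon\sqrt v+v-(q-P)(q-Q)=\epsilon\sqrt v+(1-q)Q(1-P)+qP(1-Q)>0 .$$

So $H$ is strictly increasing. It is negative at $q=0$ and positive at $q=1$, and therefore has a unique zero $q^*=\sigma(\theta^*)$.

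Lemma 9.1(i), applied to $\Phi=\sqrt{1+(\theta-\theta^*)^2}-1$ for every $\eta>0$, gives $\theta_t\to\theta^*$. The limit of $R(T)/T$ follows from the law of large numbers. At $q=q^*$,

$$q\,\mathbb E\phi=\sum_kw_k\,\mathbb E[y_k\phi].\tag{9}$$

*(a)* For $q<\frac12$, $\phi$ is strictly decreasing in each $y_k$. Hence $H>0$ at $q=p$, and $q^*<p$. From here on take $q=q^*$.

Lag 0 has the largest weight in $Q$, so exchanging $y_0$ and $y_k$ shows that $\mathbb E[y_k\phi]\ge\mathbb E[y_0\phi]$. Let $\phi'$ be computed from $y_1,y_2,\dots$. It has the law of $\phi$, is independent of $y_0$, and satisfies $\phi\le\phi'/\rho$. Therefore

$$\mathbb E[y_0\phi]=\mathbb E\phi-\mathbb E[(1-y_0)\phi]\ge\Big(1-\frac{1-p}\rho\Big)\mathbb E\phi .$$

Substituting in (9) gives the lower bound.

*(b)* If $y_k=1$, then $\sqrt v\ge\frac12\sqrt{1-\beta_2}\,\rho^k$. So the right side of (9) is at most $2Kp$.

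Let $n=\lfloor\ln(5Kp)/\ln(1-p)\rfloor$. Then $(1-p)^n\ge5Kp$ and $\rho^n\le\rho^{-1}(5Kp)^\zeta$. If (b) failed, we would have $q\ge\epsilon$ and $q^2\ge\rho^{2n}p$. Conditionally on $y_0=\dots=y_{n-1}=0$, the mean of $v$ would then be at most $2q^2$. Jensen's inequality would give

$$q\,\mathbb E\phi\ge\frac{(1-p)^n}{1+\sqrt2}>2Kp,$$

which contradicts (9).

*(c)* We have $p\zeta=\ln(1/\rho)+O(p)$. Since $q^*<p$, also $\mathrm{kl}(p,q^*)=p\ln(1/q^*)+o(1)$. Part (b) and $\epsilon\le p^\zeta$ now give the lower bound.

For the upper bound, the right side of (9) is at least $(1-\beta_1)p/2$, because $v\le1$ and $\epsilon\le1$. Using $q\phi\le1$ when the first $n$ labels vanish, the left side is at most

$$(1-p)^n+\frac{2q}{\sqrt{1-\beta_2}\,\rho^n}.$$

Take the least $n$ with $(1-p)^n\le(1-\beta_1)p/4$. Then $q^*\ge c\,p\,((1-\beta_1)p/4)^\zeta$, where $c>0$ depends only on $\beta_1,\beta_2$. Taking logarithms finishes the proof. □

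### 9.5 PROOF OF THEOREM 7.2

Choose a probability vector $q^\circ$ with $q_i^\circ=\ell\psi(A_i)$ on rare classes and $q_i^\circ=p_i+O(\lambda)$ on frequent ones. Put $\Phi=\ell^{-1}\mathrm{KL}(q^\circ\|q)$, so that $\nabla\Phi=(q-q^\circ)/\ell$. A rare coordinate satisfies (5) with $S=bq_i$ and $M=q_i/\ell$, so Lemma 9.2 applies to it.

Consider a frequent coordinate. A batch consists entirely of that class, or avoids it entirely, each with probability bounded below. Hence $\Pr(|g_k|\ge\frac12)\ge c_0>0$, uniformly in $\theta$.

Let $v=\omega^2\|g\|^2$ and $v^{(k)}=\omega^2\|g^{(k)}\|^2$. Divide the lags into blocks of length $n=\lceil1/\lambda\rceil$. Call a block good if at least $c_0n/2+1$ of its gradients have magnitude at least $\frac12$. Blocks are independently good with probability tending to one. If $J$ is the first good block, then $v^{(k)}\ge ce^{-3J}$ for all $k$ and small $\lambda$. Thus $\mathbb E(v^{(k)})^{-3/2}=O(1)$, uniformly in $k$ and $\theta$.

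Since $0\le v-v^{(k)}\le2\lambda$, the mean value theorem and independence give

$$\mathbb E\frac{g_k}{\sqrt v+\epsilon}=(q_i-p_i)\,\mathbb E\frac1{\sqrt{v^{(k)}}+\epsilon}+O(\lambda).$$

Writing $z_i=q_i-q_i^\circ$, we obtain $H_i=D_iz_i+O(\lambda)$ with $\frac12\le D_i=O(1)$. Consequently

$$\partial_i\Phi\cdot h_i\ge c\lambda^{-3/2}z_i^2-O(\sqrt\lambda).$$

Suppose $\limsup\nabla\Phi\cdot h\le0$ along some sequence of points. By this bound and Lemma 9.2, $z_i^2=o(\lambda^{3/2})$ on frequent classes and $q_i/\ell\to\psi(A_i)$ on rare ones. Every term of

$$\mathrm{KL}(q^\circ\|q)=\sum_i\big[q_i^\circ\ln(q_i^\circ/q_i)-q_i^\circ+q_i\big]$$

is then $o(\ell)$, so $\Phi\to0$. Lemma 9.1(i) and the Hellinger bound complete the proof, exactly as in section 9.3(a). □

### 9.6 PROOF OF PROPOSITION 7.3

Over $n$ steps the parameter moves by $o(1)$, and $\ln\sigma$ is 1-Lipschitz. Suppose $t$ is large, $\sigma(\theta_{t-1})\ge\bar q$, and the last $n$ labels are zero. The last $n$ gradients then lie in $[z,2z]$ with $z=\sigma(\theta_{t-1})/\sqrt2$. So for all large $t$ with $\sigma(\theta_{t-1})\ge\bar q$,

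$$U_t\ge u_0-(B+u_0)\sum_{k<n}y_{t-k}.$$

Average the right side over the blocks of Lemma 9.1. By Hoeffding's inequality and Borel–Cantelli, these averages converge almost surely to $u_0-(B+u_0)np>0$.

Fix $\eta>0$. Every late block that starts above $\sigma^{-1}(\bar q)+\eta$ therefore lowers $\theta$ by at least a constant times $\gamma_k$. Since $\gamma_k\to0$ and $\sum\gamma_k=\infty$, we get $\limsup_t\theta_t\le\sigma^{-1}(\bar q)+\eta$. Letting $\eta\to0$ proves the claim. □
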